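# The Limits of α–Points in Preemptive Single Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Skutella obtained a 4/3–competitive algorithm for $1|r_j,pmtn|\sum w_jC_j$ by preemptive list scheduling in order of random α–points of an optimal solution to an LP relaxation. We show how far this method can be taken. For a common α we determine the exact competitive ratio of every distribution, and we prove that 4/3 is tight even if the best α is chosen for each instance. If jobs have individual values $\alpha_j$ with one fixed marginal distribution, no correlation gives a ratio below 5/4, while independent draws give 14/11. No choice of the $\alpha_j$ at all, even off-line, guarantees a ratio below 1.196, while an adaptive on-line choice stays below 5/4. Finally, the gap of the relaxation, which Schulz and Skutella placed between 8/7 and 4/3, is larger than 1.161 and smaller than 5/4.

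KEY WORDS: scheduling theory; α–points; lower bound; on-line algorithm; randomized algorithm; LP relaxation

## 1 Introduction

In the problem $1|r_j,pmtn|\sum w_jC_j$, each job $j$ has a release date $r_j\ge0$, a processing time $p_j>0$ and a weight $w_j\ge0$. One machine processes the jobs, with interruptions allowed, and the weighted sum of the completion times $C_j$ is to be minimized. The problem is strongly NP-hard [10] and has a polynomial-time approximation scheme [1]. An on-line algorithm learns of each job at its release date. Its competitive ratio is the supremum, over all instances, of its expected cost divided by the optimum $Z^*$.

Let $P$ be the schedule that always runs an available job of largest ratio $w_j/p_j$. Goemans [5] showed that $P$ solves a time-indexed relaxation due to Dyer and Wolsey [3], whose value we denote by $Z\le Z^*$. The α–point of a job is the first time at which $P$ has processed an α–fraction of it. Schulz and Skutella [12] draw one random α and schedule the jobs preemptively in order of their α–points, at expected cost at most $\frac43Z$. They show that their distribution is optimal for their analysis, which leaves open whether the analysis is tight. They also ask for the *gap* $\sup Z^*/Z$ of the relaxation, which they bound by 8/7 and 4/3.

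We prove the following bounds.

| | lower bound | upper bound |
|---|---|---|
| one common α, even the best for the instance | $4/3$ | $4/3$, from [12] |
| individual $\alpha_j$ with one fixed marginal distribution | $5/4$ | $14/11<1.273$ |
| arbitrary $\alpha_j$ | $979/818>1.196$ | below $5/4$ |
| gap of the relaxation | $510/439>1.161$ | below $5/4$ |

The first three lines concern preemptive list scheduling in order of α–points of $P$. Their lower bounds hold against the true optimum, so a stronger relaxation in the analysis cannot avoid them. Their upper bounds hold against $Z$ and are achieved on-line. Only the first line is exact, and there we also obtain a formula for the ratio of every distribution. The last line removes more than half of the interval left in [12]. We know of no published improvement of either of its ends.

The main tool is a refinement of the preemptive α–conversion of [12]. It accounts for the fact that postponing one job absorbs delay caused by finishing another one early. The result is a simple recursion that is exact on our examples, so it yields lower and upper bounds alike. We compare costs on nested sets of jobs, as Goemans, Queyranne, Schulz, Skutella and Wang [6] do for the nonpreemptive problem. Independent job-dependent α–points are also taken from [6]. Our quadratic potential is in the spirit of Kingman's second-moment argument for queues [9].

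Scheduling by α–points goes back to Phillips, Stein and Wein [11], and random α to [2, 5]; see [14] for a survey. For the preemptive problem, Goemans, Wein and Williamson [7] obtained ratio 1.466 before [12]. Later, Sitters [13] gave a deterministic 1.57–competitive algorithm that declines to preempt a job whose remaining time is small. Our adaptive rule follows a related idea. In a preprint, Jamalabadi and Schwiegelshohn [8] give ratio 1.2259 for the weighted shortest remaining processing time rule. They also raise the deterministic on-line lower bound of Epstein and van Stee [4] from 1.073 to 1.1038. Their analysis compares with $Z^*$ and does not bound the gap. Thus our upper bounds are not new records for the competitive ratio. They serve to bound the gap and to show how close our lower bounds are to the truth.

Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open.

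## 2 List Scheduling in Order of α–Points

Given a list of the jobs, *preemptive list scheduling* always runs the first job in the list that is released and unfinished. We need one known fact.

**Lemma 2.1** ([12, Lemma 2.1]). *If the jobs are listed in the order in which a feasible preemptive schedule completes them, then no job finishes later under preemptive list scheduling than in that schedule.*

The schedule $P$ is the list schedule for nonincreasing $\rho_j:=w_j/p_j$, with ties broken in a fixed way. In our examples ties favor the job released later, which an arbitrarily small change of the weights would enforce. Rational data can be scaled to integers.

Let $S_j$ be the starting time of $j$ in $P$ and $C_j^P(\alpha)$ its α–point. For a vector $(\alpha_j)$ with entries in $[0,1]$, the *$(\alpha_j)$–schedule* is the preemptive list schedule in order of the times $C_j^P(\alpha_j)$. The value 0 is treated as a sufficiently small positive value. If all entries equal α, we speak of the *α–schedule*.

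The on-line implementation in [12] applies whenever $\alpha_j$ is fixed by time $S_j$. Indeed, if neither of two released jobs has reached its α–point, the one with higher priority in $P$ will do so first.

**Theorem 2.2.** *Let a common α be drawn with distribution function $F(\eta)=\Pr[\alpha\le\eta]$. The competitive ratio of the α–schedule is exactly $1+\gamma(F)$, where*

$$\gamma(F):=\sup_{0<\eta<1}\ \max\Big\{\frac{1-\eta}{\eta}F(\eta),\ \eta\,\big(1-F(\eta)\big)\Big\}.$$

*Moreover, for every $\varepsilon>0$ there is an instance on which all α–schedules cost at least $(4/3-\varepsilon)Z^*$.*

The formula also gives the exact value of limited randomness.

**Corollary 2.3.** *The best competitive ratio of a fixed distribution of α with at most $k$ values is*

$$1+\frac{1}{1+2\cos\frac{2\pi}{2k+3}}.$$

This is the golden ratio for $k=1$ and about 1.445 for $k=2$. The remaining theorems allow different values for different jobs.

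**Theorem 2.4.** *Suppose that every $\alpha_j$ has the same distribution function $F$, which does not depend on the instance. Then the worst-case ratio of expected cost to $Z^*$ is at least $5/4$, even if the joint distribution is tailored to the instance. Independent draws with $F(\eta)=\min\{1,\frac{3}{11}\frac{\eta}{1-\eta}\}$ have expected cost at most $\frac{14}{11}Z$.*

**Theorem 2.5.** *For every $\varepsilon>0$ there is an instance on which all $(\alpha_j)$–schedules cost at least $(979/818-\varepsilon)Z^*$. On the other hand, there are a constant $c<5/4$ and a randomized on-line choice of the $\alpha_j$ whose expected cost is at most $cZ$ on every instance.*

**Theorem 2.6.** *The gap of the relaxation is at least $510/439$ and less than $5/4$.*

## 3 Analysis

We first decompose the relaxation and express the cost of an $(\alpha_j)$–schedule in the same terms. We then treat a common α, the lower bounds for individual values, the upper bounds, and the gap. We write $x_+=\max\{x,0\}$.

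### 3.1 The Relaxation and Its Forest

The *mean busy time* of a job in a schedule is the average of the times at which it is processed. If $M_j$ denotes this quantity in $P$, the result of [5] (see also [12, Section 3.1]) states that

$$Z=\sum_j w_j\,(M_j+p_j/2)\le Z^*.$$

Let $T_j$ be the set of jobs that $P$ processes between the start and the completion of $j$, including $j$. Let $L_j$ be their total processing time. Every other job of $T_j$ has higher priority than $j$, so it starts and finishes inside this interval. The machine is not idle there. Hence $T_j$ fills $[S_j,S_j+L_j]$ exactly, and any two of these sets are nested or disjoint. They define a forest on the jobs in which $T_j$ is the subtree of $j$.

For a child $k$ of $j$, let $a_k\in(0,p_j)$ be the amount of $j$ processed before $S_k$, and put $b_k:=p_j-a_k$. Then $S_k$ equals $S_j+a_k$ plus the lengths $L_h$ of the earlier children $h$ of $j$.

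Set $\lambda_k:=\rho_k-\rho_j\ge0$ for a child $k$ of $j$, and $\lambda_k:=\rho_k$ for a root. Then $\rho_j=\sum_{i:\,j\in T_i}\lambda_i$. Since $\sum_{j\in T_i}p_jM_j=L_i(S_i+L_i/2)$, we get

$$Z=\sum_i\lambda_i\Big(L_iS_i+\tfrac12L_i^2+\tfrac12\sum_{j\in T_i}p_j^2\Big).\tag{1}$$

### 3.2 An Exact Form of Preemptive α–Conversion

Fix $(\alpha_j)$. Call $j$ *early* for its child $k$ if $\alpha_jp_j\le a_k$, and *late* otherwise. Put $D_j:=0$ for a root. For a child $k$ of $j$, put

$$(D_k,I_k):=\begin{cases}(D_j+b_k,\ 0)&\text{if $j$ is early for $k$,}\\ \big((D_j-a_k)_+,\ (a_k-D_j)_+\big)&\text{if $j$ is late for $k$.}\end{cases}\tag{2}$$

As the next proof shows, $D_k$ is the delay of the subtree $T_k$, and $I_k$ is the work already spent on $j$ if $T_k$ interrupts it. Let $X_i:=\sum_{k\in T_i\setminus\{i\}}I_kL_k$.

**Lemma 3.1.** *The cost of the $(\alpha_j)$–schedule is at most*

$$Z+\sum_i\lambda_i\,(L_iD_i+X_i).\tag{3}$$

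*Equality holds if $r_j=S_j$ for all $j$.*

*Proof.* We build, from the roots down, a schedule $Q$ in which $T_j$ fills the window $[S_j+D_j,\,S_j+D_j+L_j]$. For a child $k$ of $j$, let $u_k:=p_j$ if $j$ is early for $k$, and $u_k:=I_k<p_j$ otherwise. These numbers are nondecreasing in the order of the children. In the window of $j$ we process $j$ and insert the children's windows in order, that of $k$ once $j$ has received $u_k$ units. This window then starts at $S_k+D_j+u_k-a_k=S_k+D_k$, as required. All delays are nonnegative, so $Q$ is feasible.

In $Q$, job $j$ finishes after the subtrees for which it is late and before those for which it is early. Disjoint subtrees keep their order. Thus $Q$ completes the jobs in order of their α–points, and by Lemma 2.1 the $(\alpha_j)$–schedule costs no more than $Q$.

An interruption by $T_k$ moves $I_k$ units of $j$ a further $L_k$ away from the completion of $j$. Therefore

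$$p_jC_j^Q=p_j\,(M_j^Q+p_j/2)+\sum_{k\text{ child of }j}I_kL_k,$$

where $M_j^Q$ is the mean busy time in $Q$. Also $\sum_{j\in T_i}p_jM_j^Q=L_i(S_i+D_i+L_i/2)$. Summing over each $T_i$ with coefficient $\lambda_i$ and using (1) shows that $Q$ costs exactly (3).

Now let $r_j=S_j$ for all $j$. The schedule $Q$ is idle only outside the windows of the roots, when all released jobs are finished. Suppose that $Q$ runs $j$ at time $t$ and that an unfinished job $h$ completes before $j$. Then $h\in T_k$ for a child $k$ for which $j$ is late and whose window begins after $t$. Hence $I_k>0$, so $D_k=0$ and $r_h\ge S_k>t$. Thus $Q$ always runs the first available job of the list, and it is the $(\alpha_j)$–schedule. □

**Corollary 3.2.** *Let $(\alpha_j)$ be random and $\gamma\ge0$. Suppose that*

$$\mathrm E[D_k]\le \mathrm E[D_j]+\gamma a_k\quad\text{for every job $j$ and child $k$ of $j$,}\tag{4}$$

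$$\mathrm E[X_i]\le\frac\gamma2\Big(L_i^2+\sum_{j\in T_i}p_j^2\Big)\quad\text{for every job $i$.}\tag{5}$$

*Then the expected cost is at most $(1+\gamma)Z$.*

*Proof.* Since $S_k\ge S_j+a_k$, condition (4) gives $\mathrm E[D_i]\le\gamma S_i$ for all $i$. Now compare (3) with (1). □

### 3.3 A Common α

The examples in this subsection are variants of the nested instance in [12, Lemma 2.2]. For positive integers $n,a,b$ and $\omega\ge1$, let $p:=a+b$. The instance $H(n,a,b,\omega)$ has $n$ jobs of length and weight $p$, released at $0,a,\dots,(n-1)a$. It has one more job of length 1 and weight ω, released at $na$. In $P$, every job after the first preempts its predecessor on arrival.

For $\alpha\le a/p$, the α–schedule runs the jobs in order of release and costs

$$p^2n(n+1)/2+\omega(np+1).\tag{6}$$

For $\alpha>a/p$ it equals $P$ and costs

$$p\sum_{i=1}^n(na+1+ib)+\omega(na+1).\tag{7}$$

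Running the last job on arrival and the others in order of release shows that

$$Z^*\le p^2n(n+1)/2+pn+\omega(na+1).\tag{8}$$

*Proof of Theorem 2.2.* For the upper bound, assume that $\gamma=\gamma(F)$ is finite. Let $k$ be a child of $j$ and $\eta=a_k/p_j$. By (2),

$$\mathrm E[D_k-D_j]\le F(\eta)\,b_k\le\gamma a_k,\qquad \mathrm E[I_k]\le\big(1-F(\eta)\big)a_k\le\gamma p_j.$$

Hence $\mathrm E[X_i]\le\gamma\sum_{j\in T_i}p_j(L_j-p_j)\le\gamma L_i^2/2$, because the sum contains the product of any two distinct jobs' lengths at most once. Corollary 3.2 applies.

For the lower bound, it suffices to consider rational $\eta=a/p$, since $F$ is right-continuous. The expected cost on $H(n,a,b,\omega)$ is the average of (6) and (7) with weights $F(\eta)$ and $1-F(\eta)$. Divide it by (8).

- Letting first ω and then $n$ tend to infinity gives $1+F(\eta)(1-\eta)/\eta$.
- Taking $\omega=1$ and $n\to\infty$ gives $1+\eta(1-F(\eta))$.

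Finally, on $H(n,1,1,n)$ both (6) and (7) equal $4n^2+O(n)$, whereas (8) equals $3n^2+O(n)$. □

*Proof of Corollary 2.3.* Let the values be $v_1<\dots<v_m$ with $m\le k$, and put $F_0=0$ and $F_i=F(v_i)$. For $\gamma>0$, we have $\gamma(F)\le\gamma$ if and only if

$$\frac{F_i}{F_i+\gamma}\le v_i\le\frac{\gamma}{1-F_{i-1}}\qquad(i=1,\dots,m).$$

We may always take $v_i$ at the left end of its range. So ratio $1+\gamma$ is achievable if and only if, for some $m\le k$, there are $0=F_0<\dots<F_m=1$ with

$$F_i\,(1-\gamma-F_{i-1})\le\gamma^2.\tag{9}$$

Let $\varphi=2\pi/(2k+3)$ and $\gamma=1/(1+2\cos\varphi)$. The numbers $F_i=\gamma\sin(i\varphi)/\sin((i+1)\varphi)$, $0\le i\le k$, are increasing and satisfy (9) with equality. Moreover, $F_k=\gamma\sin(3\varphi/2)/\sin(\varphi/2)=1$. For any smaller γ, induction on (9) shows that a feasible sequence has $F_i'<F_i$ for $1\le i\le m$. It therefore cannot reach 1. □

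### 3.4 Lower Bounds for Individual α–Points

*Proof of the lower bound in Theorem 2.4.* Let $q=F(1/2)$. On $H(1,a,a,\omega)$, the last job finishes at $2a+1$ with probability $q$ and at $a+1$ otherwise. Letting ω and then $a$ tend to infinity gives ratio at least $1+q$.

Next consider $H(n,1,1,1)$, with the jobs numbered in order of release. All ratios $\rho_j$ equal 1 and $r_j=S_j$, so the cost is exactly $Z+X_1$ by Lemma 3.1. By (1) and (8), both $Z$ and $Z^*$ equal $2n^2+O(n)$.

Let $e_k$ be the indicator of the event $\alpha_{k-1}\le1/2$. Recursion (2) gives $I_k=D_k-D_{k-1}+1-2e_k$. Since $D_1=0\le D_m$, we obtain $\sum_{k=2}^m\mathrm E[I_k]\ge(m-1)(1-2q)$ for every joint distribution. Hence

$$\mathrm E[X_1]=\sum_{m}p_m\sum_{k=2}^m\mathrm E[I_k]\ge n(n-1)(1-2q).$$

As $n\to\infty$, this gives ratio at least $3/2-q$. Finally, $\max\{1+q,\,3/2-q\}\ge5/4$. □

The next example defeats all vectors at once. Finishing a long job early delays a heavy job, while finishing it late wastes the work already spent on it. An optimal schedule avoids both losses.

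*Proof of the lower bound in Theorem 2.5.* Let $1/\delta$ be a large integer, and take the following six jobs.

| | long 1 | heavy 1 | long 2 | heavy 2 | long 3 | heavy 3 |
|---|---|---|---|---|---|---|
| $r_j$ | 0 | 3 | $3+\delta$ | $11+\delta$ | $11+2\delta$ | $13+2\delta$ |
| $p_j$ | 6 | δ | 16 | δ | 6 | δ |
| $w_j$ | 6 | 60 | 16 | 20 | 6 | 8 |

Add $16/\delta$ small jobs of length and weight δ, released at intervals of δ from time $13+3\delta$ on. Every job starts in $P$ at its release date. Below we omit terms of order δ.

Running the heavy jobs on arrival and all others in order of release costs

$$(6\cdot6+16\cdot22+6\cdot28+16\cdot36)+(60\cdot3+20\cdot11+8\cdot13)=1132+504=1636.$$

By (1), we also have $Z=\frac12(44^2+6^2+16^2+6^2)+504=1636$.

For $i=1,2$, the children of long job $i$ are heavy job $i$ and long job $i+1$. The children of long job 3 are heavy job 3 and the small jobs. All children of long job $i$ have the same pair $(a_k,b_k)$, namely $(3,3)$, $(8,8)$ and $(2,4)$ for $i=1,2,3$. They therefore share the values in (2), which we call $D^i$ and $I^i$.

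Only the root and the heavy jobs have nonzero λ. By Lemma 3.1, the cost exceeds $Z$ by

$$60D^1+20D^2+8D^3+38I^1+22I^2+16I^3.$$

This depends only on which long jobs are early (E) and which are late (L).

| pattern | $D^1,D^2,D^3$ | $I^1,I^2,I^3$ | excess |
|---|---|---|---|
| LLL | 0, 0, 0 | 3, 8, 2 | 322 |
| LLE | 0, 0, 4 | 3, 8, 0 | 322 |
| LEL | 0, 8, 6 | 3, 0, 0 | 322 |
| LEE | 0, 8, 12 | 3, 0, 0 | 370 |
| ELL | 3, 0, 0 | 0, 5, 2 | 322 |
| ELE | 3, 0, 4 | 0, 5, 0 | 322 |
| EEL | 3, 11, 9 | 0, 0, 0 | 472 |
| EEE | 3, 11, 15 | 0, 0, 0 | 520 |

As $\delta\to0$, the ratio of the best vector tends to $1958/1636=979/818$. □

### 3.5 Two Suitable Probability Distributions

The delay $D_j$ is known when $j$ starts in $P$, so an on-line algorithm may use it to choose $\alpha_j$. A *local rule* draws $\alpha_j$ at time $S_j$, using fresh randomness, such that

$$\Pr[\alpha_j\le a\mid D_j]=q\big(a,\min\{a,D_j/p_j\}\big)\qquad(0<a<1)$$

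for a fixed positive function $q$.

**Lemma 3.3.** *Let $\gamma,\kappa>0$ and $\nu:=\kappa/\gamma$. For $0<a<1$ and $0\le\theta\le a$, write*

$$b=1-a,\qquad q=q(a,\theta),\qquad x=1-q,\qquad y=\nu x(a-\theta)+\theta-\kappa.$$

*Suppose that for all such $a$ and θ*

1. *$qb-x\theta\le\gamma a$,*
2. *$y\le q(\theta+b)$,*
3. *$y_+^2\le q\,\big(\kappa^2+(\kappa-\theta)^2\big)$.*

*Then the local rule has expected cost at most $(1+\gamma)Z$.*

*Proof.* Condition 1 and (2) give (4). To prove (5), put $\psi(D,L):=\frac\gamma2(L-D/\kappa)_+^2$. We first show that for every child $k$ of $j$ and every $L\ge0$,

$$\mathrm E\big[I_kL+\psi(D_k,L)\mid D_j\big]\le\psi(D_j,L+p_j)+\tfrac\gamma2p_j^2.\tag{10}$$

By homogeneity, let $p_j=1$. Write $a=a_k$ and $\ell=\kappa L$. Suppose first that $\theta:=D_j\le a$. After multiplication by $2\kappa^2/\gamma$, inequality (10) becomes

$$2\nu x(a-\theta)\ell+x\ell^2+q\,(\ell-\theta-b)_+^2\le(\ell+\kappa-\theta)_+^2+\kappa^2.\tag{11}$$

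Condition 2 implies $(\ell-\theta-b)_+^2\le(\ell-y_+/q)^2$. So the left side of (11) is at most

$$\ell^2+2\ell\big(\nu x(a-\theta)-y_+\big)+\frac{y_+^2}{q}\ \le\ \ell^2+2\ell(\kappa-\theta)+\frac{y_+^2}{q}\ \le\ (\ell+\kappa-\theta)^2+\kappa^2,$$

where the last step is condition 3. This proves (11) for $\ell\ge\theta-\kappa$. For smaller $\ell\ge 0$ it follows because the left side is nondecreasing and the right side is constant.

If $D_j>a$, put $\ell'=\ell-(D_j-a)$. For $\ell'<0$ the left side of (10) vanishes. Otherwise (10) is (11) with $\theta=a$ and $\ell'$ in place of $\ell$. Thus (10) holds in all cases.

We now show by induction from the leaves that

$$\mathrm E[X_j\mid D_j]\le\psi(D_j,L_j)+\frac\gamma2\sum_{h\in T_j}p_h^2.\tag{12}$$

For a leaf, $X_j=0$. Otherwise let $L=L_j-p_j=\sum_kL_k$, where $k$ runs over the children of $j$. We have $X_j=\sum_k(I_kL_k+X_k)$, and given $D_k$, the variable $X_k$ is independent of $D_j$. The function $\psi(D,\cdot)$ is convex and vanishes at 0, so $\psi(D,L_k)\le(L_k/L)\psi(D,L)$. The induction hypothesis therefore yields

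$$\mathrm E[X_j\mid D_j]\le\sum_k\frac{L_k}{L}\,\mathrm E\big[I_kL+\psi(D_k,L)\mid D_j\big]+\frac\gamma2\sum_{h\in T_j\setminus\{j\}}p_h^2.$$

Now (10) gives (12). Since $\psi(D_j,L_j)\le\gamma L_j^2/2$, condition (5) holds, and Corollary 3.2 applies. □

For both rules below, $q=1$ exactly when $b\le\gamma a$. All three conditions are immediate in that case, so we only check $q<1$. We will also use

$$\nu a\,(1-\gamma a/b)-\kappa\le\nu(1-3\gamma)\,a,\tag{13}$$

which is equivalent to $ab\le1/4$.

*Proof of the upper bound in Theorem 2.4.* Here $\gamma=3/11$ and $q=\gamma a/b$, a distribution from the family used in [7]. Take $\kappa=2/5$, so that $\nu(1-3\gamma)=4/15\le\gamma$. Condition 1 is clear.

The quantity $y$ is affine in θ. It is therefore enough to verify condition 2 and the inequality $y\le\kappa\sqrt q$ at $\theta=0$ and at $\theta=a$.

At $\theta=0$, inequality (13) gives $y\le\gamma a=qb$. Moreover, $(\gamma a)^2=q\gamma ab\le q\kappa^2$.

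At $\theta=a$ we have $y=a-2/5$, which we may assume to be positive. Then $yb=y(0.6-y)\le0.09\le\gamma a$, so $y\le q$. Furthermore,

$$y^2b=0.0432\,(y+0.36)-(y-0.36)^2(y+0.12)\le0.0432\,a\le\kappa^2\gamma a.$$

Hence $y^2\le\kappa^2q$. □

The adaptive rule makes condition 1 tight whenever $q<1$. A job that is already delayed is thus more likely to be finished early.

*Proof of the upper bound in Theorem 2.5.* For $0<\gamma\le1/4$, let

$$q(a,\theta)=\min\Big\{1,\frac{\gamma a+\theta}{b+\theta}\Big\},\qquad\kappa=\frac{\gamma^2}{1-3\gamma}.$$

This defines a distribution. Indeed, for fixed $d=D_j/p_j$ and $a\le1/(1+\gamma)$,

$$1-q\big(a,\min\{a,d\}\big)=\frac{1-(1+\gamma)a}{1-(a-d)_+},$$

which decreases continuously from 1 to 0.

Condition 1 holds with equality. Since $q\ge\gamma a/b$ and $\nu(1-3\gamma)=\gamma$, inequality (13) gives $y\le\gamma a+\theta=q(\theta+b)$. This is condition 2.

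We next prove condition 3, with strict inequality, for $\gamma=1/4$. Then $\kappa=1/4$ and $\nu=1$. Put $e=a-\theta$, $s=a-1/4$ and $z=1-5a/4>0$. We have $y=s-qe$ and $\kappa-\theta=e-s$, so we may assume $s>0$. Expanding the squares shows that it suffices to prove

$$s^2<qe^2+\frac{q}{16x}.\tag{14}$$

We have $q/x=(5a/4-e)/z$ and $q\ge a/(4b)$. Also $1/(16z)\ge5s/8$, because

$$10sz=\tfrac{25}{2}\big(a-\tfrac14\big)\big(\tfrac45-a\big)\le\tfrac{25}{2}\big(\tfrac{11}{40}\big)^2<1.$$

So the right side of (14) is at least

$$\frac{ae^2}{4b}+\frac{5s}{8}\Big(\frac{5a}{4}-e\Big)\ \ge\ \frac{25sa}{32}-\frac{25s^2b}{64a}\ =\ s^2+\frac{s}{256a}\,(44a^2-61a+25),$$

where the inequality comes from minimizing over $e$. The last quadratic has negative discriminant, which proves (14). Lemma 3.3 now gives ratio $5/4$.

Finally, both sides of condition 3 are continuous in $(\gamma,a,\theta)$ on the compact range $1/8\le a\le9/10$, $0\le\theta\le a$. At $\gamma=1/4$ the inequality is strict throughout this range, also where $q=1$. It therefore persists for γ slightly below $1/4$. For such γ we have $y<0$ when $a<1/8$ and $q=1$ when $a>9/10$. Thus Lemma 3.3 applies with some $\gamma<1/4$. □

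### 3.6 The Quality of the Relaxation

The 8/7 example of [12] has one long job, whose ratio of weight to remaining time is tied with that of a batch of small jobs. Similar ties are used in [8]. We nest three long jobs in this way.

*Proof of Theorem 2.6.* The upper bound follows from Theorem 2.5.

For the lower bound, take three jobs of weight 1 with lengths $9,5,3$ and release dates $0,4,6$. At time 7, release $m$ small jobs of length $4/m$ and weight $2/m$. The schedule $P$ runs the small jobs in $[7,11]$ and completes the long jobs at times $21,16,13$. These three jobs are interrupted for $12,7,4$ time units after fractions $4/9,\,2/5,\,1/3$ have been processed. Hence

$$Z=\Big(21-\frac{16}{3}\Big)+\Big(16-\frac{14}{5}\Big)+\Big(13-\frac43\Big)+18+\frac4m=\frac{878}{15}+\frac4m.$$

Now consider any feasible schedule at time 7. The release dates imply that each long job has at least 2 units left, any two have at least 5 together, and all three have at least 10. So each long job has ratio of weight to remaining time at most $1/2$, which is the ratio of the small jobs.

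No further jobs arrive. By Smith's rule [15], an optimal continuation processes the small jobs first, at cost $18+4/m$. The long jobs then finish, in some order, no earlier than $13$, $16$ and $21$. Thus $Z^*\ge68$. As $m\to\infty$, the resulting bound on $Z^*/Z$ tends to $68\cdot15/878=510/439$. □

## 4 Concluding Remarks

The analysis in [12] compares each $\mathrm E[C_j]$ with $M_j+p_j/2$. No random choice of $(\alpha_j)$ improves on 4/3 in this sense. To see this, release a job of length $2N$ at time 0 and $m$ unit jobs of higher priority at times $N,N+1,\dots$. If the long job is early with probability $q$, the factor for the first unit job is $1+qN/(N+1)$. The factor for the long job tends to $2(1-q)$ as $m\to\infty$, and $\max\{1+q,\,2-2q\}\ge4/3$. Our upper bounds therefore require a comparison on sets of jobs.

Three constants remain undetermined. The best ratio for identically distributed $\alpha_j$ lies in $[5/4,\,14/11]$; can a suitable correlation attain $5/4$? The ratio of the best vector lies in $[979/818,\,5/4)$, and the gap of the relaxation in $[510/439,\,5/4)$. We expect both to be near the lower ends of these intervals, but have no proof. An upper bound on the gap below $979/818$ would show that list scheduling in order of α–points cannot extract the full strength of the relaxation.
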